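\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{\bf Extended Dynamics Observer with Error Constants Independent of the
Disturbance Dynamics, and the Bandwidth It Requires}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider single-input single-output linear plants of order $n$ without zeros,
subject to an input disturbance and measurement noise. The extended dynamics
observer (EDO) of Feng and Guo cancels the part of the disturbance generated by a
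known matrix $G$. The rate of change of the remaining part enters the error with a
factor $M/\omega$, where $\omega$ is the bandwidth and $M$ depends on $G$ in an
unspecified way. Let $G$ have order $m$, spectral radius $W$, a zero eigenvalue,
and no eigenvalue with negative real part. For any decay rate $\mu>0$, we give an
explicit tuning of the same observer for which $M$ depends on $n$ only and the
noise gain is at most $M\omega^n$. The bandwidth has to be at least the frequency
scale of the plant and at least $\omega_*=\tr G+m\mu+W\log(em)$. For each $G$, the
least bandwidth above the scale of the plant at which any causal observer
satisfies our estimate is shown to be, up to constants, a Markov-type constant of
the signals generated by $G$. We find its worst-case order over harmonic $G$. For
suitable harmonic $G$, the threshold $\omega_*$ is optimal up to a factor
depending on $n$: among all causal observers if $\mu\ge We^{-\sqrt m}$, and for
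every $\mu$ among linear time-invariant observers of order at most $n+e^{\sqrt m}$.

\medskip
\noindent{\bf Keywords:} Extended dynamics observer, high-gain, internal model,
Markov inequality, measurement noise.
\end{abstract}

\section{Introduction}

An unknown input can be estimated with a model or with a gain. An internal model
\cite{FW} reproduces exactly the signals it contains. An extended state observer
\cite{Gao,Han} follows any slowly varying signal approximately, at the price of
amplifying the noise. The extended dynamics observer (EDO) of Feng and Guo
\cite{FG} combines the two mechanisms. It applies to the system
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+B[d(t)+u(t)],\qquad y(t)=Cx(t)+\nu(t),
\end{equation}
where $x(t)\in\R^n$, the control $u$, the disturbance $d$ and the noise $\nu$ are
scalar, and the plant is observable and has no zeros. Let $\Omega(G)$ be the space
of signals generated by a matrix $G$ whose spectrum contains $0$ and lies in the
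closed right half-plane. For $\nu=0$, the main result \cite[Theorem 5.1]{FG} gives
\begin{equation}\label{FGbound}
\limsup_{t\to\infty}|d(t)-\hat d(t)|\le
\frac{M}{\omega}\inf_{g\in\Omega(G)}\|\dot d-\dot g\|_\infty,
\end{equation}
and a bound of the same form for the state, with $M$ independent of the bandwidth
$\omega$.

The infimum in \eqref{FGbound} decreases when modes are added to $G$, which
suggests that accuracy can be gained from prior information alone. However, $M$
changes with $G$, and so does the noise gain. With the usual tuning, the product
of the disturbance gain and the noise gain can be unbounded in the order of $G$
(Remark \ref{re:usual}). In \cite{FG}, the effect of this order is discussed
qualitatively and the analysis of noise is left for future work.

This paper removes the dependence on $G$ and determines the bandwidth needed to do
so. Let $m$ be the order of $G$, $W$ its spectral radius and $\mu>0$ a prescribed
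decay rate, and put
\begin{equation}\label{omegastar}
\Sigma=\tr G+m\mu,\qquad \omega_*=\Sigma+W\log(em).
\end{equation}
We always take $\omega$ at least as large as $\mu$ and as the frequency scale
$\alpha$ of the plant, defined in Section \ref{se:pre}. Our main result, Theorem
\ref{th:main}, keeps the structure and the order of the EDO and places its poles
explicitly. For $\omega\ge\omega_*$ it yields
\begin{equation}\label{newbound}
\limsup_{t\to\infty}|d(t)-\hat d(t)|\le M_n\Big(\frac1\omega
\inf_{g\in\Omega(G)}\|\dot d-\dot g\|_\infty+\omega^n\|\nu\|_\infty\Big),
\end{equation}
where $M_n$ depends on $n$ only. The eigenvalues of $G$ may be arbitrarily
numerous, clustered or repeated. In fact we prove an estimate that holds at all
times and forgets the past at rate $\mu$.

The other results concern the optimality of that estimate. For each $G$, the least
bandwidth available to any causal observer is comparable to $\max\{\alpha,\beta\}$,
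where $\beta$ is a Markov-type constant of $\Omega(G)$ (Theorem \ref{th:beta}).
It follows that our tuning is always within a factor $O(\log(em))$ of the best
bandwidth (Theorem \ref{th:size}). For harmonic $G$, the largest value of $\beta$
has the order
\[
m\mu+W\log\Big(e+\frac{m}{\log(e+W/(m\mu))}\Big).
\]
In the worst case $\omega_*$ is optimal up to a constant if
$\mu\ge We^{-\sqrt m}$, and also, for every $\mu$, among linear time-invariant
observers of order at most $n+e^{\sqrt m}$ (Theorem \ref{th:sharp}).

The balance between $1/\omega$ and $\omega^n$ is well known for high-gain
differentiators \cite{VK}. Seeber and Haimovich \cite{SH} have recently
constructed exact differentiators of arbitrary order with the optimal worst-case
error. Their signals are described by a bound on one derivative, without an
exosystem. The growing noise sensitivity of higher-order disturbance observers is
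discussed in \cite{SOO}, and model-based extended state observers are studied in
\cite{Chen}. The closest result with uniformity in the model is due to Astolfi,
Praly and Marconi \cite{APM}. For periodic minimum-phase nonlinear plants, they
obtain a regulator whose domain of attraction and steady-state bounds are uniform
in the number of oscillators. Our plants are linear, but the spectrum of $G$ is
general, and the decay rate and the peak noise gain are controlled as well.

Section \ref{se:pre} introduces the signal classes and a bound for peak gains.
Section \ref{se:filter} reduces the observer design to the choice of a scalar
filter, and Section \ref{se:main} constructs this filter. Sections \ref{se:beta}
and \ref{se:harm} treat the minimal bandwidth for general and for harmonic
dynamics. Output feedback is considered in Section \ref{se:fb}, and Section
\ref{se:con} concludes.

We write $D=d/dt$ and denote the characteristic polynomials of $A$ and $G$ by
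$p_A$ and $p_G$. Zeros and eigenvalues are counted with multiplicity. For a
polynomial $f$, the polynomial part of $f(s)/s^j$ is denoted by $f^{[j]}$. The
letters $M$ and $c$ stand for positive constants that may change from line to
line. Unless stated otherwise, they depend only on $n$ and on the integer $r$
introduced below.

\section{Disturbance dynamics and peak gains}\label{se:pre}

The following assumption is in force throughout. It is \cite[Assumption 5.1]{FG},
except that $0$ need not be an eigenvalue of $G$. The order of $G$ is called
$m+1$ there.

\begin{assumption}\label{as}
The plant \eqref{plant} has the form
\[
\dot x_1=a_1x_n+d+u,\qquad \dot x_j=x_{j-1}+a_jx_n\quad(2\le j\le n),\qquad Cx=x_n,
\]
and $G\in\R^{m\times m}$ is a companion matrix whose eigenvalues have nonnegative
real parts.
\end{assumption}

Thus $p_A(s)=s^n-\sum_ja_js^{j-1}$ and $p_A(D)x_n=d+u$. Put
$\alpha=\max_j|a_j|^{1/(n+1-j)}$. The zeros of $p_A$ have modulus at most
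$2\alpha$. The space $\Omega(G)$ consists of the real solutions of $p_G(D)g=0$ on
$\R$, and these grow at most polynomially as $t\to-\infty$. For $g\in\Omega(G)$
and $f\in L^\infty_{\rm loc}[0,\infty)$, let
\[
\|g\|_-=\sup_{t\le0}e^{\mu t}|g(t)|,\qquad
[f]_t=\operatorname*{ess\,sup}_{0\le\tau\le t}e^{-\mu(t-\tau)}|f(\tau)|.
\]
Fix a monic real divisor $p_0$ of $p_G$, of degree $r\ge1$. The unmodelled part of
the disturbance will be measured through $p_0(D)$. The case considered in
\cite{FG} is $p_0(s)=s$.

\begin{definition}
A decomposition $d=g+w$ on $[0,\infty)$ is \emph{admissible} if $g\in\Omega(G)$,
$w\in W^{r,\infty}_{\rm loc}[0,\infty)$ and $w(0)=\dots=w^{(r-1)}(0)=0$.
\end{definition}

The initial conditions are no restriction. They can be met by moving an element of
$\ker p_0(D)\subset\Omega(G)$ from $w$ to $g$, which does not change $p_0(D)w$.

Let $H$ be a proper rational function with poles in $\re s<-\mu$, and let $h$ be
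the inverse Laplace transform of $H-H(\infty)$. Define
\[
(H\star f)(t)=H(\infty)f(t)+\int_0^\infty h(\tau)f(t-\tau)\,d\tau,\qquad
\|H\|_\mu=|H(\infty)|+\int_0^\infty e^{\mu\tau}|h(\tau)|\,d\tau .
\]
Writing $\|H\|_\mu$ will always imply that $H$ is of this kind. The norm is
submultiplicative, and $\|H\|_0$ is the ordinary peak-to-peak gain. If $f$
vanishes for $t<0$, and either $f$ is continuous on $[0,\infty)$ or
$H(\infty)=0$, then
\begin{equation}\label{conv}
|(H\star f)(t)|\le\|H\|_\mu[f]_t .
\end{equation}
Testing with the functions $t^ke^{\lambda t}$ shows that, for a polynomial $f$,
\begin{equation}\label{interp}
H-f\text{ vanishes at the zeros of }p_G
\iff (H\star g)(0)=(f(D)g)(0)\quad\forall\,g\in\Omega(G).
\end{equation}
In this case $H\star g=f(D)g$ on $\R$, since $\Omega(G)$ is shift invariant.

The next lemma bounds a peak gain by the length of a Nyquist curve. It is the
classical inequality of Hardy, in the form of Hille and Tamarkin \cite{HT}.

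\begin{lemma}\label{lm:hardy}
If $H$ is proper and rational with poles in $\re s<-\mu$, then
\[
\|H\|_\mu\le|H(\infty)|+\frac12\int_\R|H'(i\xi-\mu)|\,d\xi .
\]
\end{lemma}
\begin{proof}
After a shift, $\mu=0$. The function $H'$ is the transform of $-th(t)$ and belongs
to the Hardy class $\mathcal H^1$ of the right half-plane. Factor it into two
$\mathcal H^2$ functions of equal modulus on the axis. Then $-th=h_1*h_2$, where
$\|h_1\|_{L^2}^2=\|h_2\|_{L^2}^2=\frac1{2\pi}\int|H'(i\xi)|\,d\xi$. By Hilbert's
inequality,
\[
\int_0^\infty|h|\le\int_0^\infty\!\!\int_0^\infty
\frac{|h_1(a)||h_2(b)|}{a+b}\,da\,db\le\pi\|h_1\|_{L^2}\|h_2\|_{L^2}.\qedhere
\]
\end{proof}

\section{Observer design with a regular filter}\label{se:filter}

Let $p$ be a monic real multiple of $p_G$, and let $\chi$ be a monic real
polynomial of degree $n+\deg p$. Denote by $q(s)=s^n+\sum_{j<n}q_js^j$ the
quotient of $\chi$ by $p$. Let $G_p$ be the companion matrix of $p$ with ones on
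the superdiagonal, and let $E=[0\ \cdots\ 0\ 1]^\top$. Let $Q$ be the row of
coefficients of the remainder $\chi-qp$, in increasing order of degree, and put
$L=[q_0+a_1\ \cdots\ q_{n-1}+a_n]^\top$. We consider the observer
\begin{equation}\label{edo}
\left\{\begin{aligned}
\dot{\hat x}&=A\hat x+B(\hat d+u)+L(y-C\hat x),\\
\dot{\hat v}&=G_p\hat v+E(y-C\hat x),\qquad \hat d=Q\hat v .
\end{aligned}\right.
\end{equation}
Since $\det(s-A+LC)=q$, $C(s-A+LC)^{-1}B=1/q$ and $Q(s-G_p)^{-1}E=(\chi-qp)/p$,
its characteristic polynomial is $\chi$. For $p=p_G$, this is the EDO of
\cite{FG}, parametrized by its poles.

Write $\tilde x_0=d-\hat d$ and $\tilde x_j=x_j-\hat x_j$ for $1\le j\le n$. The
estimate we aim at is
\begin{equation}\label{est}
\max_{0\le j\le n}\omega^j|\tilde x_j(t)|\le M\bigg\{\frac{[p_0(D)w]_t}{\omega^r}
+\omega^n[\nu]_t+e^{-\mu t}\Big(\|g\|_-+\sum_{j=1}^n\omega^j|\tilde x_j(0)|\Big)\bigg\}.
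\end{equation}
We say that the observer satisfies \eqref{est} if, when $\hat v(0)=0$, this holds
for all $t>0$, all $x(0)$ and $\hat x(0)$, all $u\in L^2_{\rm loc}$ and
$\nu\in L^\infty_{\rm loc}$, and all admissible $d=g+w$. In our designs the zeros
of $\chi$ lie in $\re s<-\mu$, so a nonzero $\hat v(0)$ only adds a term that
decays at rate $\mu$.

Replace $t$, $x_j$ and $\nu$ by $\omega t$, $\omega^jx_j$ and $\omega^n\nu$, and
divide $\mu$ and the zeros of all polynomials by $\omega$. This preserves the form
of the plant, of the observer (after a diagonal rescaling of $\hat v$) and of
\eqref{est}. We may therefore normalize $\omega$, or another frequency, to $1$.

\begin{definition}
Let $\omega\ge\mu$ and $\theta(s)=\omega/(s+2\omega)$, so that
$\|\theta\|_\mu\le1$. A real rational function $F$ is \emph{$\kappa$-regular} if
\begin{equation}\label{reg}
F=1+\sum_{k=1}^{n-1}c_k\theta^k+\theta^nR,\qquad |c_k|\le\kappa,\quad\|R\|_\mu\le\kappa .
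\end{equation}
\end{definition}

\begin{lemma}\label{lm:filter}
Let $\omega\ge\max\{\alpha,W,\mu\}$. Let $p_1$ and $\chi_1$ be monic real
polynomials such that $p_G$ divides $p_0p_1$, the zeros of $\chi_1$ lie in
$\re s<-\mu$, and $F=p_1/\chi_1$ is $\kappa$-regular. Then the observer
\eqref{edo} with
\[
p=p_0p_1,\qquad \chi=(s+2\omega)^{n+r}\chi_1
\]
satisfies \eqref{est}, with $M$ depending only on $n$, $r$ and $\kappa$.
\end{lemma}
\begin{proof}
Take $\omega=1$. In this proof, ``bounded'' means bounded in terms of $n$, $r$ and
$\kappa$. With $\eta=y-C\hat x=\tilde x_n+\nu$, the errors obey
\[
\dot{\tilde x}_j=\tilde x_{j-1}-q_{j-1}\eta-a_j\nu,\qquad 1\le j\le n .
\]
Let $\mathcal L$ be the Laplace transform. By causality, we may suppose that all
signals are of exponential order. Put $f_*(s)=\sum_{k=1}^n\tilde x_k(0)s^{k-1}$.
Downward induction from $j=n$ gives
\[
\mathcal L\tilde x_j=q^{[j]}\mathcal L\eta-p_A^{[j]}\mathcal L\nu-f_*^{[j]},
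\qquad 0\le j\le n .
\]
We also have $\mathcal L\tilde x_0=\mathcal Ld-(\chi/p-q)\mathcal L\eta$. Hence
$\mathcal L\eta=(p/\chi)(\mathcal Ld+p_A\mathcal L\nu+f_*)$, and
\begin{equation}\label{err}
\mathcal L\tilde x_j=S_j\,\mathcal Ld+T_j(p_A)\,\mathcal L\nu+T_j(f_*),
\end{equation}
where
\[
S_j=\frac{q^{[j]}p}{\chi}=\frac{q^{[j]}p_0F}{(s+2)^{n+r}},\qquad
T_j(f)=S_jf-f^{[j]}.
\]
At infinity, $qp/\chi=1+O(s^{-n-1})$, $p/\chi=O(s^{-n})$ and
$q^{[j]}=s^{-j}q+O(s^{-1})$. Therefore $S_j=s^{-j}+O(s^{-n-1})$, and $T_j(f)$ is
strictly proper whenever $\deg f\le n$.

The coefficients of $p_A$ and $p_0$ are bounded, because $\alpha,W\le1$. The
polynomial $q$ is the polynomial part of $(s+2)^{n+r}/(p_0F)$. Its coefficients
are thus polynomials in those of $p_0$ and in the coefficients of
$s^{-1},\dots,s^{-n}$ in the expansion of $F$ at infinity. By \eqref{reg} and
$|R(\infty)|\le\kappa$, they are bounded too.

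We claim that $\|H\|_\mu$ is bounded for every \emph{proper} function of the form
\[
H=\frac{f_1F}{(s+2)^{n+r}}+f_2,
\]
where $f_1,f_2$ are polynomials of degree at most $2n+r$ with bounded
coefficients. Indeed, \eqref{reg} gives $H=f_1\theta^{2n+r}R+H_0$, where $H_0$ is
a Laurent polynomial in $\theta$ of bounded degree with bounded coefficients. The
factor $f_1\theta^{2n+r}$ is a polynomial in $\theta$ of the same kind. Since $H$
and $R$ are proper, so is $H_0$, and hence $H_0$ contains no negative powers of
$\theta$. The claim follows from $\|\theta\|_\mu\le1$.

The claim applies to $S_j$, $S_j/p_0$, $T_j(p_A)$ and $(s+2)T_j(s^k)$ for
$0\le k<n$. We now estimate the terms of \eqref{err}. As $w$ has zero initial
data, $S_j\mathcal Lw=(S_j/p_0)\mathcal L(p_0(D)w)$. By \eqref{conv}, the
contributions of $w$ and $\nu$ are at most $M[p_0(D)w]_t$ and $M[\nu]_t$. The
inverse transform of $T_j(s^k)$ is the response of $(s+2)T_j(s^k)$ to the input
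$e^{-2t}$, so its modulus is at most $Me^{-\mu t}$. This bounds the contribution
of $f_*$. Finally, $S_j$ vanishes at the zeros of $p_G$, so $S_j\star g=0$ by
\eqref{interp}. If $h_j$ is the kernel of $S_j$, the response to the restriction
of $g$ to $[0,\infty)$ is therefore $-\int_t^\infty h_j(\tau)g(t-\tau)\,d\tau$.
Its modulus is at most $\|S_j\|_\mu e^{-\mu t}\|g\|_-$.
\end{proof}

\section{Observer design with explicit poles}\label{se:main}

Let $p_1$ be a monic real divisor of $p_G$, of degree $m_1$, and put $\rho=W+\mu$.
We choose $\chi_1$ by the following scheme.
\begin{itemize}
\item If $m_1\le6$, take $\chi_1=(s+2\omega)^{m_1}$.
\item If $m_1\ge7$, factor $p_1=P_1P_2P_3$ into monic real polynomials with
$\deg P_1=2$ and
$\deg P_2=k\in\{\lceil\log_2m_1\rceil,\lceil\log_2m_1\rceil+1\}$. This is possible
because irreducible real factors have degree at most two. Take
\begin{equation}\label{poles}
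\chi_1(s)=(s+2\omega)^2\,(s+\mu+6\rho)^k\prod_{P_3(\lambda)=0}(s+2\mu+\bar\lambda).
\end{equation}
\end{itemize}
The last group of poles consists of mirror images of eigenvalues of $G$ in the
line $\re s=-\mu$, as in minimum-energy pole placement. It gives an all-pass
factor, whose Nyquist curve winds up to $m$ times. The middle group shrinks the
windings that occur at frequencies below $2\rho$, and the first group shrinks the
others.

\begin{lemma}\label{lm:explicit}
If $\omega\ge\omega_*$, then $F=p_1/\chi_1$ is $\kappa$-regular with $\kappa$
depending only on $n$.
\end{lemma}
\begin{proof}
Take $\omega=1$, so that $\rho\le1$. If $m_1\le6$, then $F$ is a polynomial in
$\theta$ of degree at most $6$, with constant term $1$ and bounded coefficients,
and we are done. Let $m_1\ge7$. In the variable $\zeta=s+\mu$,
\[
F=\prod_{j=1}^{m_1}\frac{\zeta-z_j}{\zeta+b_j}=F_1F_2F_3,
\]
where $z_j-\mu$ are the zeros of $p_1$ and $F_1,F_2,F_3$ correspond to
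$P_1,P_2,P_3$. In the three groups, $b_j$ equals $2-\mu$, $6\rho$ and $\bar z_j$,
respectively. We have $|z_j|\le\rho$ and $\re z_j>0$. Since
$k\rho\le2W\log(em)+m\mu\le2$,
\[
\Delta:=\sum_j|z_j+b_j|\le6+7k\rho+2\Sigma\le22 .
\]

We first bound the length of the curve $F$ along $\zeta=i\xi$. A monic real
polynomial of degree $l$ with zeros in $|\zeta|\le\rho$ has modulus at most
$(\xi^2+\rho^2)^{l/2}$ on this line, as one sees by pairing conjugate zeros. Hence
\[
|F_1|\le\frac{\xi^2+\rho^2}{\xi^2+1}\le1,\qquad |F_2|\le1,\qquad |F_3|=1 .
\]
For $|\xi|\ge2\rho$, both $|\zeta-z_j|$ and $|\zeta+b_j|$ are at least $|\xi|/2$,
and so
\[
|F'|\le|F|\sum_j\frac{|z_j+b_j|}{|\zeta-z_j||\zeta+b_j|}
\le\frac{2\xi^2}{\xi^2+1}\cdot\frac{4\Delta}{\xi^2}=\frac{8\Delta}{\xi^2+1}.
\]
For $|\xi|\le2\rho$, each factor of $F_2$ has modulus at most $1/2$, and its
derivative has modulus at most $1/\rho$. Thus $|F_2|\le2^{-k}\le1/m_1$ and
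$|F_2'|\le k2^{1-k}/\rho\le1/\rho$. Also $|F_1'|\le18$. On this interval,
therefore,
\[
|F'|\le18+1/\rho+|F_3'|/m_1 .
\]
Each factor of $F_3$ runs once around the unit circle, so
$\int_\R|F_3'|\,d\xi\le2\pi m_1$. Altogether,
\begin{equation}\label{length}
|F|\le1\ \text{ on }\zeta=i\xi,\qquad \int_\R|F'|\,d\xi\le M .
\end{equation}

Next, $|b_j|\le6$. For $|\zeta|\ge12$, the function $F$ is therefore analytic,
with $|F|\le\prod_j(1+|z_j+b_j|/6)\le e^{\Delta/6}$. Expand it at infinity as
$F=1+\sum_{l\ge1}c_l\theta^l$. Cauchy's estimates on $|s+2|=14$ give $|c_l|\le M$
for $l<n$. The function
\[
R=(s+2)^nF-(s+2)^n-\sum_{l=1}^{n-1}c_l(s+2)^{n-l}
\]
is proper, and its poles are among those of $F$. By the maximum principle,
$|R|\le M$ for $|\zeta|\ge12$. Cauchy's estimate in the variable $1/\zeta$ then
gives $|R'|\le M|\zeta|^{-2}$ for $|\zeta|\ge24$. For $\zeta=i\xi$ with
$|\xi|\le24$, we have $|R'|\le M(1+|F'|)$. Now \eqref{length} and Lemma
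\ref{lm:hardy} yield $\|R\|_\mu\le M$. None of these constants involves $r$.
\end{proof}

\begin{theorem}\label{th:main}
Under Assumption \ref{as}, let $\mu>0$, let $p_0$ be a monic real divisor of $p_G$
of degree $r\ge1$, and let
\[
\omega\ge\max\{\alpha,\ \tr G+m\mu+W\log(em)\}.
\]
Choose $\chi_1$ by the above scheme for $p_1=p_G/p_0$. Then the EDO \eqref{edo} of
order $n+m$, with $p=p_G$ and $\chi=(s+2\omega)^{n+r}\chi_1$, satisfies
\eqref{est} with a constant $M$ that depends only on $n$ and $r$.

In particular, if $p_0(s)=s$, then for every locally Lipschitz $d$ and all initial
states,
\begin{equation}\label{steady}
\limsup_{t\to\infty}|\tilde x_j(t)|\le\frac{M_n}{\omega^j}\Big(\frac1\omega
\inf_{g\in\Omega(G)}\|\dot d-\dot g\|_\infty+\omega^n\|\nu\|_\infty\Big),
\qquad0\le j\le n,
\end{equation}
where $M_n$ depends only on $n$.
\end{theorem}
\begin{proof}
The zeros of $\chi_1$ lie in $\re s<-\mu$, and $\omega_*\ge W+\mu$. Hence
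\eqref{est} follows from Lemmas \ref{lm:filter} and \ref{lm:explicit}. For
\eqref{steady}, take any $g\in\Omega(G)$ and add a constant to it so that
$g(0)=d(0)$. Then let $t\to\infty$ in \eqref{est}. The effect of $\hat v(0)$ tends
to zero because $\chi$ is Hurwitz.
\end{proof}

\begin{remark}
For fixed $G$ and large $\omega$ one may take $\mu=\omega/(2m)$. This recovers
\eqref{FGbound} and the bound for the plant state, with a decay rate proportional
to $\omega$. The estimate in \cite{FG} also includes the internal vector $\hat v$.
We leave it out because its size depends on the choice of coordinates.

As long as $\omega\ge\omega_*$, adding modes to $G$ can only decrease the right
side of \eqref{steady}. If the eigenvalues are imaginary and $\mu=\omega/(2m)$,
this condition reads $m\le e^{\omega/(2W)-1}$. The number of modes allowed is thus
exponential in $\omega/W$. The transient term in \eqref{est} does not grow with
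$m$ either.
\end{remark}

\begin{remark}\label{re:usual}
The usual tuning \cite{Gao}, with all poles at $-\omega_o$, is among those covered
by \cite{FG}, and it does not have this uniformity. Let $n=1$, $A=0$,
$p=p_G=s^m$ and $\chi=(s+\omega_o)^{m+1}$. Then $q=s+(m+1)\omega_o$, and at
$s=i\sqrt m\,\omega_o$ we have
\[
|S_0|\ge\Big(\frac m{m+1}\Big)^{m/2}\sqrt{m+1}\ge\sqrt{(m+1)/e}.
\]
By \eqref{err}, the transfer functions from $\dot w$ and $\nu$ to $d-\hat d$ are
$S_0/s$ and $s(S_0-1)$. The product of their peak gains is thus at least
$m/e-O(\sqrt m)$, whatever $\omega_o$ is. In Theorem \ref{th:main} this product is
bounded by an absolute constant.
\end{remark}

\section{Minimal bandwidth for given disturbance dynamics}\label{se:beta}

We now ask which bandwidths are possible for an arbitrary observer. Define
\begin{equation}\label{beta}
\beta=\beta(G,\mu)=\mu+\sup\{|\dot g(0)|:\ g\in\Omega(G),\ \|g\|_-\le1\}.
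\end{equation}
For $\tau\le0$ we have $\|g(\cdot+\tau)\|_-\le e^{-\mu\tau}\|g\|_-$. Hence
$\beta-\mu$ is the norm of $D$ on $(\Omega(G),\|\cdot\|_-)$, and in particular
$\beta\ge W+\mu$. We need a standard inequality of Landau type.

\begin{lemma}\label{lm:landau}
Let $\omega>0$ and $\omega\ge\alpha$. If $\phi$ is smooth, and $|\phi|\le a$ and
$|p_A(D)\phi|\le a\omega^n$ on $[-1/\omega,0]$, then $|\dot\phi(0)|\le Ma\omega$,
with $M$ depending only on $n$.
\end{lemma}
\begin{proof}
Take $\omega=a=1$, so that $|a_j|\le1$. The case $n=1$ is immediate. For $n\ge2$,
let $\phi_0$ solve $p_A(D)\phi_0=0$ with the same Cauchy data at $0$ as $\phi$.
Gronwall's inequality gives $|\phi-\phi_0|\le M$ on $[-1,0]$, and so
$|\phi_0|\le M$ there. The maximum modulus on $[-1,0]$ of a homogeneous solution
with Cauchy data of unit length is a positive continuous function of these data
and of $(a_j)\in[-1,1]^n$. By compactness it is bounded below. Hence the Cauchy
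data of $\phi_0$ are bounded by $M$.
\end{proof}

The proof of the next theorem uses the duality familiar from optimal recovery
\cite{MR}.

\begin{theorem}\label{th:beta}
Under Assumption \ref{as}, let $\omega\ge\max\{\alpha,\mu\}$.

(i) If $\omega\ge\beta$, then some observer \eqref{edo}, with $p$ a multiple of
$p_G$, satisfies \eqref{est} with $M$ depending only on $n$ and $r$.

(ii) Suppose that a causal map $y\mapsto\hat d$, possibly nonlinear and
time-varying, satisfies
\begin{equation}\label{any}
|d(t)-\hat d(t)|\le\Gamma[p_0(D)w]_t+\omega^n[\nu]_t
+K_0e^{-\mu t}\big(\|g\|_-+\|x(0)\|\big)
\end{equation}
for $u=0$, all $t>0$, all $x(0)$, all admissible $d=g+w$ and all continuous $\nu$,
with some finite constants $\Gamma$ and $K_0$. Then $\omega\ge c\beta$ and
$\Gamma\ge c\,\omega^{-r}$. The first constant depends only on $n$.
\end{theorem}
\begin{proof}
(i). Take $\omega=1$. The functional $\Lambda(g)=((D+2)^ng)(0)$ has norm at most
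$3^n$ on $\Omega(G)$. Let $\mathcal K$ be the set of finite real combinations $h$
of $e^{-2\tau},e^{-3\tau},\dots$ with $\int_0^\infty e^{\mu\tau}|h|\,d\tau\le1$.
By the Weierstrass theorem, no nonzero element of $L^\infty(0,\infty)$ annihilates
all the functions $e^{(\mu-j)\tau}$, $j\ge2$, so their span is dense in $L^1$.
Consequently
\[
\sup_{h\in\mathcal K}\int_0^\infty h(\tau)g(-\tau)\,d\tau=\|g\|_-,
\qquad g\in\Omega(G).
\]
The functionals defined by $h\in\mathcal K$ therefore form a convex set whose
closure is the unit ball of $\Omega(G)^*$. In finite dimension, such a set
contains the open ball. So there is a real rational $R$ with
\begin{equation}\label{HB}
\|R\|_\mu\le4^n,\qquad (R\star g)(0)=\Lambda(g)\quad\forall\,g\in\Omega(G).
\end{equation}
The function $F=1-\theta^nR$ is $4^n$-regular and, by \eqref{interp}, vanishes at
the zeros of $p_G$. Write $F=p_1/\chi_1$ in lowest terms and apply Lemma
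\ref{lm:filter}.

(ii). Applying \eqref{any} to the zero trajectory shows that $y=0$ produces
$\hat d=0$. Given $\phi\in\Omega(G)$ and $t>0$, consider the trajectory with
\[
x_n=\phi(\cdot-t),\qquad d=g=p_A(D)x_n,\qquad \nu=-x_n .
\]
Here $y=0$ and $[\nu]_t\le\|\phi\|_-$. The last term of \eqref{any} tends to zero
as $t\to\infty$, since the derivatives of $\phi$ grow at most polynomially at
$-\infty$. Hence $|(p_A(D)\phi)(0)|\le\omega^n\|\phi\|_-$. Applying this to shifts
of $\phi$ gives $\|p_A(D)\phi\|_-\le\omega^n\|\phi\|_-$. As $\mu\le\omega$, Lemma
\ref{lm:landau} applies with $a=e\|\phi\|_-$ and yields $\beta\le M\omega$.

Now let $\xi=\max\{4\omega,W\}$, so that $\xi\le M\omega$, and let
$a=|p_A(i\xi)|\ge(\xi-2\alpha)^n\ge2\omega^n$. Take $x_n=-\nu=\sin\xi t$. Then
$y=0$, and $d=p_A(D)x_n$ is a sinusoid of amplitude $a$. It has an admissible
decomposition with $p_0(D)g=0$, for which $|p_0(D)w|\le a(2\xi)^r$. Letting
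$t\to\infty$ along the peaks of $d$, we obtain $a\le\Gamma a(2\xi)^r+a/2$. Thus
$\Gamma\ge\frac12(2\xi)^{-r}$.
\end{proof}

It remains to find the size of $\beta$. For real eigenvalues, Newman's inequality
\cite{New} shows that it has the order of $\Sigma$. Markov inequalities with
complex exponents are studied in \cite{Erd,Pro}. To cover all decay rates we use
the following growth bound, which rests on the M\"untz--Legendre system
\cite[Section 3.4]{BE}.

\begin{lemma}\label{lm:growth}
Let $\re z_j>0$ and $|z_j|\le\rho_0$ for $1\le j\le N$, and put
$\Sigma_0=\sum_j\re z_j$. If $\prod_j(D+z_j)f=0$ and $|f|\le1$ on $[0,\infty)$,
then
\[
|f(z)|\le3e^4\sqrt N\,e^{3(\rho_0+\Sigma_0)|z|},\qquad z\in\mathbb C .
\]
\end{lemma}
\begin{proof}
Put $\epsilon=\Sigma_0/N$, $b_j=z_j+\epsilon$ and $f_1(t)=e^{-\epsilon t}f(t)$.
Then $\sum_j\re b_j=2\Sigma_0$ and $\|f_1\|^2_{L^2(0,\infty)}\le N/(2\Sigma_0)$.
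The functions $\psi_j$ with Laplace transforms
\[
\frac{\sqrt{2\re b_j}}{s+b_j}\prod_{l<j}\frac{s-\bar b_l}{s+b_l},
\qquad 1\le j\le N,
\]
form an orthonormal basis of $\ker\prod_j(D+b_j)$ in $L^2(0,\infty)$. On the
circle $|s|=R_0:=2(\rho_0+\Sigma_0)$ we have $|s+b_l|\ge R_0/2$. The product is
therefore at most $\prod_l(1+4\re b_l/R_0)\le e^4$ in modulus. Inverting the
transform along this circle gives $|\psi_j(z)|\le2e^4\sqrt{2\re b_j}\,e^{R_0|z|}$.
Hence
\[
|f_1(z)|^2\le\|f_1\|_{L^2}^2\sum_j|\psi_j(z)|^2\le8e^8Ne^{2R_0|z|}.
\]
Since $|f(z)|\le e^{\Sigma_0|z|}|f_1(z)|$, the lemma follows.
\end{proof}

For $T\ge0$, write
\[
\ell_m(T)=\log\Big(e+\frac m{\log(e+T)}\Big).
\]

\begin{theorem}\label{th:size}
There are absolute constants $c$ and $M$ such that, for every $G$ as in Assumption
\ref{as} and every $\mu>0$,
\[
c\,(\Sigma+W)\le\beta\le M\big[\Sigma+W\ell_m(W/\Sigma)\big].
\]
\end{theorem}
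\begin{proof}
Let $z_1,\dots,z_m$ be the eigenvalues of $Z=G+\mu I$.

The lower bound is a constraint of Bode type. Normalize $\beta=1$, so that
$|z_j|\le1$, and take $R$ from \eqref{HB} with $n=1$. As a function of
$\zeta=s+\mu$, the filter $F=1-R/(s+2)$ is bounded by $5$ in the right half-plane,
vanishes at the $z_j$, and has modulus at least $1/2$ at $\zeta=7$. Dividing by
the Blaschke product, we get
\[
\frac1{10}\le\prod_j\Big|\frac{7-z_j}{7+\bar z_j}\Big|
\le\prod_j\Big(1-\frac{28}{64}\re z_j\Big)^{1/2}\le e^{-7\Sigma/32}.
\]
Thus $\Sigma\le11\beta$. We already know that $W\le\beta$.

For the upper bound, first apply Lemma \ref{lm:explicit} with $n=1$, $p_1=p_G$ and
$\omega=\omega_*=1$. It gives $R$ with $\|R\|_\mu\le M$ such that $R+s+2$ vanishes
at the zeros of $p_G$. By \eqref{interp}, $|\dot g(0)|\le M\|g\|_-$ on
$\Omega(G)$. Hence $\beta\le M\omega_*$. This settles the case $W/\Sigma<m$,
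because $\ell_m(m)\ge c\log(em)$.

Let $W/\Sigma\ge m$. We use a tensor power argument, modelled on Alon's rank bound
\cite{Alon}. Take $g\in\Omega(G)$ with $\|g\|_-\le1$ and put
$f(t)=e^{-\mu t}g(-t)$. Then $|f|\le1$ on $[0,\infty)$, and $f$ is a linear output
of $\dot v=-Zv$. Its power $f^k$ is a linear output of the induced system on
symmetric $k$-tensors. That system has dimension $N_k=\binom{m+k-1}k$ and
eigenvalues $-(z_{j_1}+\dots+z_{j_k})$. We apply Lemma \ref{lm:growth} to $f^k$,
with $\rho_0=k(W+\mu)$ and $\Sigma_0\le kN_k\Sigma$, and take $k$-th roots:
\begin{equation}\label{tensor}
|f(z)|\le\big(3e^4\sqrt{N_k}\big)^{1/k}e^{3(W+\mu+N_k\Sigma)|z|}.
\end{equation}
Let $k$ be the largest integer in $[1,m]$ with $N_k\le e+W/\Sigma$. It exists
because $N_1=m$. Then $W+\mu+N_k\Sigma\le6W$. For $l\le m$ we have
$N_l\le\binom{2m}l\le(2em/l)^l$. Put $X=m/k$. Either $X=1$, or the maximality of
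$k$ gives $\log(e+W/\Sigma)\le2k\log(2eX)$, whence
\[
\frac m{\log(e+W/\Sigma)}\ge\frac X{2\log(2eX)}\ge c\sqrt X .
\]
In both cases, $k^{-1}\log N_k\le\log(2eX)\le M\ell_m(W/\Sigma)$. So
\eqref{tensor} implies $|f(z)|\le e^{\gamma+18W|z|}$ with
$\gamma=M\ell_m(W/\Sigma)\ge1$.

On the disc of radius $R_0=\gamma/(18W)$ we now have $|f|\le e^{2\gamma}$. By
Cauchy's estimates, the Taylor polynomial of $f$ of degree $\lceil\gamma\rceil$
differs from $f$ on $[0,e^{-2}R_0]$ by at most
$e^{2\gamma}\sum_{j>\lceil\gamma\rceil}e^{-2j}<1$. It is thus bounded by $2$ on
this interval. Markov's inequality for polynomials gives
$|\dot f(0)|\le4e^2\lceil\gamma\rceil^2/R_0\le MW\gamma$. Since
$|\dot g(0)|\le|\dot f(0)|+\mu$, the proof is complete.
\end{proof}

\begin{remark}
Some matrices $G$ need no logarithm. If all elements of $\Omega(G)$ have period
$T_0$ and $\mu\le1/T_0$, then Bernstein's inequality gives $\beta\le\mu+eW$. By
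Theorem \ref{th:beta}(i), a bandwidth of order $\alpha+\mu+W$ is then sufficient,
for any number of harmonics. That theorem, however, gives no bound on the order of
the observer.
\end{remark}

\section{Bandwidth limits with harmonic dynamics}\label{se:harm}

Call $G$ \emph{harmonic} if its eigenvalues are simple, lie on the imaginary axis
and include $0$. Its order is then odd, and $\Sigma=m\mu$. We construct difficult
harmonic matrices by sampling frequencies of a Dolph--Chebyshev polynomial
\cite{Dolph} at random, in the spirit of the random power sums of Erd\H os and
R\'enyi \cite{ER}. We also use the following inequality of K\'os \cite{Kos} (see
also \cite[(1.1)]{Erd}). If $f(t)=\sum_{j=1}^Nc_je^{\lambda_jt}$ with complex
$c_j$ and $\re\lambda_j\ge0$, then
\begin{equation}\label{kos}
|f(0)|\le13N^2\int_0^1|f(t)|\,dt .
\end{equation}
By passing to the limit, this extends to repeated exponents, that is, to all
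solutions of $\prod_{j=1}^N(D-\lambda_j)f=0$.

\begin{lemma}\label{lm:hard}
Let $m\ge3$ be odd, $W>0$ and $T\ge1$. There is a harmonic $G$ of order $m$ and
spectral radius $W$ with the following properties.

(a) If $\mu\ge W/T$, then $\beta\ge cW\ell_m(T)$, with an absolute constant $c$.

(b) Let $H$ be a proper stable rational function of degree at most $T$. Suppose
that the observer $\hat d=H\star y$ satisfies $d(t)-\hat d(t)\to0$ whenever
$u=\nu=0$ and $d\in\Omega(G)$. Then $\|H\|_0^{1/n}+\alpha\ge cW\ell_m(T)$, with
$c$ depending only on $n$.
\end{lemma}
\begin{proof}
Normalize $W=1$. Let $H$ be as in (b), and let $\phi\in\Omega(G)$ be periodic. The
trajectory $x_n=\phi$, $d=p_A(D)\phi$ shows that the periodic function
$H\star\phi-p_A(D)\phi$ tends to zero. Therefore
\begin{equation}\label{exact}
H\star\phi=p_A(D)\phi\quad\text{on }\R .
\end{equation}
Since $\pm i$ are eigenvalues of $G$, it follows that $\|H\|_0\ge|p_A(i)|$, and so
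\begin{equation}\label{triv}
\|H\|_0^{1/n}+2\alpha\ge1 .
\end{equation}

Put $l=(m-3)/2$ and define $k\in[-\infty,\infty)$ by $l=M_0e^{5k}\log(e+T)$, where
$M_0$ is a large absolute constant. If $k<2$, then $\ell_m(T)\le M$. By
$\beta\ge1$ and \eqref{triv}, any harmonic $G$ of order $m$ and spectral radius
$1$ will then do. Suppose that $k\ge2$, so that $k-1\ge c\,\ell_m(T)$.

Let $J=\lceil26ke^{2k}T^2\rceil$, let $\mathsf T_J$ be the Chebyshev polynomial of
degree $J$, and put
\[
f_0(t)=\mathsf T_J\big(a\cos(t/J)\big),\qquad a=1/\cos(k/J).
\]
We have $|f_0|\le1$ outside the set
$U=\{t:\operatorname{dist}(t,\pi J\mathbb Z)<k\}$. Moreover,
\[
|\dot f_0(k)|=J\tan(k/J)\ge k,\qquad K:=f_0(0)\le e^{J\tan(k/J)}\le e^{2k}.
\]
Differentiation and multiplication by $x$ preserve the cone of nonnegative
combinations of Chebyshev polynomials. By Taylor's formula,
$\mathsf T_J(ax)=\sum_j(a-1)^jx^j\mathsf T_J^{(j)}(x)/j!$ belongs to this cone.
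Hence $f_0(t)=K\,\mathbb E\cos(\xi t)$ for a random variable $\xi$ with values in
$\{0,1/J,\dots,1\}$.

Take independent copies $\xi_1,\dots,\xi_l$ of $\xi$ and set
$f(t)=(K/l)\sum_j\cos(\xi_jt)$. For each $t$, Hoeffding's inequality gives
\[
\mathbb P\{|f(t)-f_0(t)|>1/2\}\le2e^{-l/(8K^2)}.
\]
Since $\log(16J)\le Mk\log(e+T)$, we have $l>8K^2\log(16J)$ when $M_0$ is large.
Some realization therefore satisfies $|f-f_0|\le1/2$ at all integers of $[0,7J]$,
an interval that contains a period. Bernstein's inequality gives
$\|\dot f-\dot f_0\|_\infty\le\|f-f_0\|_\infty$, and thus
$\|f-f_0\|_\infty\le\frac12+\frac12\|f-f_0\|_\infty$. Both norms are at most $1$,
and we conclude that
\begin{equation}\label{bump}
|f|\le2\ \text{ outside }U,\qquad |f|\le e^{2k}\ \text{ on }\R,\qquad
|\dot f(k)|\ge k-1 .
\end{equation}
Let the eigenvalues of $G$ be the distinct numbers among $0$, $\pm i$ and
$\pm i\xi_j$, together with as many further conjugate pairs in $i(-1,1)$ as are
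needed to reach order $m$. The periodic function $\phi(t)=f(k-t)$ belongs to
$\Omega(G)$, and $|\dot\phi(0)|\ge k-1$.

(a). By \eqref{bump}, $|\phi|\le2$ on $[-J,0]$. For $t\le-J$ we have
$e^{\mu t}|\phi(t)|\le e^{2k-J/T}\le1$. Thus $\|\phi\|_-\le2$ and
$\beta\ge(k-1)/2$.

(b). Let $h$ be the kernel of $H$. Applying \eqref{kos} to
$\sigma\mapsto h(\tau-J\sigma)$ gives
\[
|h(\tau)|\le\frac{13T^2}J\int_{\tau-J}^\tau|h|,\qquad\tau\ge J .
\]
Fix $t\in[-1,0]$. For $\tau\ge0$, we have $|\phi(t-\tau)|\le2$ unless $\tau$ lies
in one of the intervals $I_j=(j\pi J+t-2k,\ j\pi J+t)$, $j\ge1$. When they are
extended to the left by $J$, these intervals remain disjoint and inside
$(0,\infty)$. Hence
\[
\sum_j\int_{I_j}|h|\le\frac{26kT^2}J\|H\|_0\le e^{-2k}\|H\|_0 .
\]
By \eqref{exact} and \eqref{bump}, $|p_A(D)\phi|\le3\|H\|_0$ on $[-1,0]$. Lemma
\ref{lm:landau}, with $\omega=\|H\|_0^{1/n}+\alpha+1$, gives $k-1\le M\omega$.
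Together with \eqref{triv}, this proves (b).
\end{proof}

\begin{theorem}\label{th:sharp}
Let $m\ge3$ be odd and $W>0$, and consider harmonic matrices $G$ of order $m$ and
spectral radius $W$.

(i) For every $\mu>0$, the supremum of $\beta(G,\mu)$ over these matrices lies
between two absolute constant multiples of $m\mu+W\ell_m(W/(m\mu))$.

(ii) For each $n$, one of these matrices has the following property. Let $\mu>0$
and $\omega\ge\max\{\alpha,\mu\}$, and let a causal observer satisfy \eqref{any}.
If $\mu\ge We^{-\sqrt m}$, or if the observer is a stable linear time-invariant
system of order at most $n+e^{\sqrt m}$, then
\[
\omega\ge c\,[m\mu+W\log(em)]=c\,\omega_*,
\]
where $c$ depends only on $n$.
\end{theorem}
\begin{proof}
(i). The upper bound and the inequality $\beta\ge cm\mu$ are contained in Theorem
\ref{th:size}. Apply Lemma \ref{lm:hard}(a) with $T=\max\{1,W/\mu\}$. Since
\[
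\log(e+T)\le2\max\{\log(e+W/(m\mu)),\ \log(2m)\},
\]
we have $\ell_m(T)\ge c\min\{\ell_m(W/(m\mu)),\log(em)\}\ge c\,\ell_m(W/(m\mu))$.

(ii). Take $G$ from Lemma \ref{lm:hard} with $T=n+e^{\sqrt m}$, so that
$\ell_m(T)\ge c\log(em)$. Theorems \ref{th:beta}(ii) and \ref{th:size} give
$\omega\ge c\beta\ge cm\mu$. If $\mu\ge We^{-\sqrt m}$, then Lemma
\ref{lm:hard}(a) gives $\omega\ge cW\log(em)$ as well. In the other case,
\eqref{any} implies that the error tends to zero for $d\in\Omega(G)$ and $\nu=0$,
and that the transfer function of the observer satisfies $\|H\|_0\le\omega^n$. The
same bound then follows from Lemma \ref{lm:hard}(b).
\end{proof}

\section{Output feedback}\label{se:fb}

The uniformity in $G$ passes to the closed loop. Let $K_c=-C(A+\omega_cI)^n$ and
consider, as in \cite[Section 8]{FG}, the control
\begin{equation}\label{fb}
u=-\hat d+K_c\hat x .
\end{equation}
The controllability matrix of $(A,B)$ is the identity. By Ackermann's formula,
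$A+BK_c$ has the characteristic polynomial $(s+\omega_c)^n$.

\begin{theorem}
Use the observer of Theorem \ref{th:main} or of Theorem \ref{th:beta}(i), and let
$\omega_c>0$ with $\alpha\le\omega_c\le\omega$. For every admissible $d=g+w$ and
all initial states, the closed loop \eqref{plant}, \eqref{edo}, \eqref{fb}
satisfies
\[
\limsup_{t\to\infty}|x_j(t)|\le\frac M{\omega_c^j}
\Big(\frac{\|p_0(D)w\|_\infty}{\omega^r}+\omega^n\|\nu\|_\infty\Big),
\qquad1\le j\le n,
\]
where $M$ depends only on $n$ and $r$.
\end{theorem}
\begin{proof}
Normalize $\omega_c=1$, so that $|a_j|\le1$ and $\omega\ge1$. The entries of $K_c$
and of $A_c=A+BK_c$ are bounded by $M$, and $(A_c+I)^n=0$. Hence
$\|e^{A_ct}\|\le Me^{-t/2}$. The state obeys
\[
\dot x=A_cx+B\big(\tilde x_0-K_c[\tilde x_1\ \cdots\ \tilde x_n]^\top\big).
\]
The input term is at most $M\max_j\omega^j|\tilde x_j|$ in norm, and the assertion
follows from \eqref{est}.
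\end{proof}

\section{Conclusions}\label{se:con}

For single-input single-output plants without zeros, the EDO can be tuned so that
the constants in its accuracy, noise and transient bounds do not depend on the
disturbance dynamics. The model enters only through the condition
$\omega\ge\tr G+m\mu+W\log(em)$. Up to constants, the first two terms are
necessary for every $G$. The logarithm is necessary for suitable harmonic $G$ when
the decay rate is not extremely small, and at every rate for linear time-invariant
observers of the order of the EDO.

We have not optimized the constants in $n$. The observer that reaches the minimal
bandwidth for an individual $G$ is obtained by duality, and the smallest order
with which this can be done remains to be determined.

\end{document}
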